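# Sparse Interconnections for Controllability of Composite Systems Made of Exact Copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many interconnections are needed to make a composite linear system controllable when its $k$ subsystems have the same real $n\times n$ state matrix $A$, and not merely the same zero pattern. Any state may be linked to any state of another subsystem. Let $\tau_c$ and $\tau_o$ be the least numbers of states from which $A$ is controllable and observable, and let $\mu=\max(\tau_c,\tau_o)$. For every $A$, every nonzero input matrix with $m$ columns, and $k\ge C_\varepsilon n^3$, the minimum lies between $\mu k-mn$ and $(10+\varepsilon)\mu k$, whatever the eigenvalue multiplicities. The construction uses some subsystems as relays in a sparse random routing network. If $m=o(k)$, the minimum per subsystem converges to a limit $\gamma(A)$. For almost every realization of any zero pattern, $\mu\le\gamma\le\mu+1$, and both ends occur. For symmetric matrices $\gamma=\mu$. For nonderogatory matrices $\gamma\le\tau_c+\tau_o$, and this bound cannot be lowered by more than one. For rational $A$ and $k\ge\max(Cn^3,2mn)$ we obtain a randomized $O(\log n)$-approximation, with a hardness bound of the same order. For patterns with shared parameters, the exact problem is NP-hard already with two subsystems and one input.

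## I. Introduction

Large systems are often assembled from copies of one unit. Moothedath, Chaporkar and Belur [1] asked for the fewest links between the units that make the assembly structurally controllable, and proposed a polynomial time algorithm. Their subsystems are *structurally* identical: they have a common zero pattern, but each has its own free parameters.

This paper asks what happens when the subsystems also share their parameters. Every eigenvalue is then repeated $k$ times, and the interconnections must separate the repeated modes as well as reach them. We determine the resulting cost per subsystem within an absolute factor for every matrix, and within one link for generic matrices.

### A. Problem Formulation

Let $A\in\mathbb R^{n\times n}$ and $A_k=I_k\otimes A$. The composite system is
$$\dot x=(A_k+E)x+Bu,$$
where $B\in\mathbb R^{kn\times m}$ is given and nonzero, and the $n\times n$ diagonal blocks of $E$ vanish.

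A *link* $t\to h$ is an ordered pair of states, possibly equal, with *tail* $t$ and *head* $h$. It stands for the matrix position $(h,t)$. It is an *interconnection* if its ends lie in different subsystems. For a set $F$ of links, $E_F(z)$ has an independent variable $z_\ell$ at the position of each $\ell\in F$, and zeros elsewhere. A set $F$ of interconnections is *feasible* if $(A_k+E_F(z),B)$ is controllable for some real $z$, and hence for almost all $z$.

**Problem 1.1.** Given $A$, $k\ge2$ and $B$, find a feasible set of minimum size $\mathrm{OPT}_k(A,B)$.

A set $H\subseteq\{1,\dots,n\}$ is *controlling* if $A$ is controllable with a separate input at each state of $H$. *Observing* sets are defined dually. Their minimum sizes are $\tau_c$ and $\tau_o$, and throughout
$$\mu=\max(\tau_c,\tau_o).$$

### B. Related Work, Motivation and Contributions

*Numerical framework.* For identical nodes coupled through one fixed inner matrix, Wang, Chen, Wang and Tang [4] showed that observability of the nodes can be necessary for controllability of the network. Xue and Roy [5] studied the obstruction caused by modes that no network can move. Our lower bound counts obstructions of this kind.

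The closest design result is due to Zhang and Zhou [3]. They minimize the number of links between heterogeneous numerical subsystems with prescribed ports, prove NP-hardness, and give a two-stage approximation algorithm. Their model is more general than ours, but their guarantee depends on eigenvalue multiplicities, which are at least $k$ here. Olshevsky [6] determined the approximability of $\tau_c$.

Pajic, Mangharam, Pappas and Sundaram [13] remove fixed modes by disjoint routes through relays, under a connectivity condition set by the geometric multiplicity. We use that idea too. The difficulty is to serve all eigenvalues with only $O(\mu)$ links per subsystem, since joining every measured state to every actuated state costs $\tau_c\tau_o$. For this we adapt the recursive construction of superconcentrators [14], [15], with cuckoo hashing [16] in place of concentrators.

*Structured framework.* The problem of [1] becomes NP-hard when neighbourhoods are constrained [2]. Both papers take the parameters of different subsystems to be independent. For a single structured system, sparse feedback without fixed modes is treated in [7], [8]. Section IV-A uses their approach of closing paths into cycles and augmenting strong connectivity.

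*Motivation.* Suppose that a set of interconnections is infeasible for exact copies of $A$. If the actual subsystems are within $\delta$ of $A$ in norm, then the composite system is within $\delta$ of an uncontrollable one for every choice of weights. Problem 1.1 therefore also matters for units manufactured to a tolerance.

The contributions are as follows.

- If $m=o(k)$, then $\mathrm{OPT}_k/k$ converges to a number $\gamma(A)$ that does not depend on the input matrices (Theorem 3.4).
- For every real $A$, $\mu\le\gamma\le10\mu$. The upper bound takes effect, up to $\varepsilon$, once $k$ is of order $n^3$ (Theorem 3.7).
- For rational $A$ and $k\ge\max(Cn^3,2mn)$, Problem 1.1 has a randomized $O(\log n)$-approximation, and a ratio $c\log n$ is NP-hard for some $c>0$ (Theorem 3.8).
- For generic realizations of a pattern, $\mu\le\gamma\le\mu+1$, and both bounds are attained. The exact problem is NP-hard for $k=2$ (Section IV-A).
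- For symmetric $A$, $\gamma=\mu$. For nonderogatory $A$ with given $\tau_c$ and $\tau_o$, the supremum of $\gamma$ lies between $\tau_c+\tau_o-1$ and $\tau_c+\tau_o$ (Sections IV-B and IV-C).

Section II collects known tools. Section III proves the general results and gives the algorithm. Section IV treats special cases and examples, and Section V concludes.

## II. Review of Essential Results

By the Popov–Belevitch–Hautus (PBH) test, $H$ is controlling if and only if no left eigenvector of $A$ vanishes on $H$. Equivalently, for every $\lambda\in\mathbb C$ the rows of $A-\lambda I$ outside $H$ are independent. The dual statement holds for observing sets.

Let $F$ be any set of links on $N$ subsystems, with loops and links inside a subsystem allowed. A number $\lambda$ is a *fixed mode* [9] if $\det(A_N+E_F(z)-\lambda I)$ is the zero polynomial in $z$. A fixed mode is necessarily an eigenvalue of $A$. We call $F$ *mobilizing* if there is no fixed mode.

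A *matching* is a set of links with distinct heads and distinct tails. It *certifies* $\lambda$ if deleting its head rows and its tail columns from $A_N-\lambda I$ leaves a nonsingular or empty matrix. Every monomial of the determinant above corresponds to a matching in $F$, and its coefficient is this complementary minor up to sign. This gives the following test.

**Proposition 2.1.** $F$ is mobilizing if and only if every eigenvalue of $A$ is certified by a matching contained in $F$.

The digraph $\mathcal D$ of a pattern $\bar A$ has an arc $t\to h$ when $\bar A_{ht}\ne0$. A strongly connected component (SCC) is a *source* if no arc enters it, and a *sink* if no arc leaves it. The next statement is the criterion of [10] with one input and one output at each state.

**Proposition 2.2** [10]. Suppose that $\mathcal D+F$ has a spanning family of disjoint cycles, and that each of its SCCs contains a link of $F$. Then $F$ is mobilizing for almost every realization of $\bar A$.

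**Proposition 2.3** [11]. A digraph with $p$ source SCCs and $q$ sink SCCs can be made strongly connected, in polynomial time, by adding at most $\max(p,q)$ arcs.

**Proposition 2.4** [16], [17]. Fix $\delta>0$. Let each of at most $(1-\delta)r$ items choose one cell in each of two tables of $r$ cells, all choices being uniform and independent. With probability $1-O_\delta(1/r)$, the items can be assigned to distinct cells, each to a cell that it chose.

**Proposition 2.5** [6, Theorems 1.1 and 1.2]. For rational $A$, a controlling set of size $O(\log n)\tau_c$ can be found in polynomial time. For some $c>0$, approximating $\tau_c$ within a factor $c\log n$ is NP-hard, even for symmetric $A$.

## III. Algorithm and Results

Let $f_N$ be the least size of a mobilizing set on $N$ subsystems, and define
$$\gamma(A)=\inf_{N\ge1}\frac{f_N}{N}.$$
The $n$ loops of one subsystem certify every $\lambda$, so $f_1\le n$. We first show that $\gamma$ is the cost per subsystem in Problem 1.1, and then bound it.

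**Lemma 3.1.** We have $\gamma\ge\mu$ and $\mathrm{OPT}_k(A,B)\ge\gamma k-mn$.

*Proof.* Let $F$ be mobilizing on $N$ subsystems. Suppose that a left eigenvector of $A$ vanishes on the heads of $F$ in one subsystem. Extended by zeros, it is a left eigenvector of $A_N+E_F(z)$ for all $z$, so there is a fixed mode. Hence the heads in each subsystem form a controlling set. Dually, the tails in each subsystem form an observing set. Thus $|F|\ge N\mu$.

Now let $(A_k+E,B)$ be controllable, and let $\lambda$ be an eigenvalue of $A$. By the PBH test, $A_k+E-\lambda I$ has corank $g\le m$. Deleting suitable $g$ rows and $g$ columns makes it nonsingular. Add a matching of $g$ links from these columns to these rows. The product of the added weights has a nonzero coefficient in the determinant, so $\lambda$ is not fixed. Doing this for every eigenvalue extends the support of $E$ to a mobilizing set. Therefore $\gamma k\le f_k\le\mathrm{OPT}_k+mn$. ∎

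For the converse we must turn a mobilizing set into a feasible one. Fix a column $b$ of $B$ and a state $v$ with $b_v\neq0$. Put $R(s)=(sI-A_k)^{-1}$.

Say that a link $\ell'$ *precedes* a link $\ell$ if the entry $(\operatorname{tail}\ell,\operatorname{head}\ell')$ of $R$ is not identically zero. A *chain* is a sequence of links $\ell_1,\dots,\ell_j$ in which each link precedes the next and $(Rb)_{\operatorname{tail}\ell_1}\not\equiv0$. Since $R=s^{-1}I+O(s^{-2})$, any link with tail $v$ starts a chain, and $\ell'$ precedes $\ell$ whenever $\operatorname{head}\ell'=\operatorname{tail}\ell$.

The next lemma is a form of the known controllability criteria for linearly parameterized systems [12], [3]. We include a direct proof.

**Lemma 3.2.** Let $F$ be mobilizing on $k$ subsystems, and let every link of $F$ end a chain in $F$. Then $(A_k+E_F(z),b)$ is controllable for almost all $z$.

*Proof.* Write $M=A_k+E_F(z)$. Fix $\ell\in F$, with tail $t$, and take a shortest chain $\ell_1,\dots,\ell_j=\ell$. Consider entry $t$ of the power series in $z$
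$$(sI-M)^{-1}b=\sum_{i\ge0}R(E_FR)^ib .$$
The coefficient of $z_{\ell_1}\cdots z_{\ell_{j-1}}$ is a sum over the orderings of these links. An ordering contributes exactly when, followed by $\ell$, it is a chain. By minimality, $\ell_i$ cannot occur before position $i$ in any chain. So exactly one ordering contributes, and the entry is nonzero. Hence
$$P_t=\big(\operatorname{adj}(sI-M)\,b\big)_t\ne0 .$$
By Cramer's rule, $P_t$ is the determinant of $sI-M$ with column $t$ replaced by $b$. It therefore does not involve $z_\ell$.

Over the field $\mathbb R(z)$, factor $\det(sI-M)=\chi_c\chi_u$, where $\chi_c$ is the characteristic polynomial of $M$ on the span of $b,Mb,M^2b,\dots$. The vector $\chi_c(s)(sI-M)^{-1}b$ is polynomial in $s$, so $\chi_u$ divides $P_t$. By Gauss's lemma the monic polynomial $\chi_u$ lies in $\mathbb R[z][s]$, and it divides $P_t$ in that ring. Thus $\chi_u$ does not involve $z_\ell$.

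This holds for every $\ell$, so $\chi_u\in\mathbb R[s]$. Any root of $\chi_u$ would be a fixed mode. Hence $\chi_u=1$, and the determinant of the controllability matrix is a nonzero polynomial in $z$. ∎

Given a set $F$ of links on $N$ subsystems and $r\ge2$, we define the *ring of $F$* on $r$ groups of $N$ subsystems. Number the groups modulo $r$ so that $v$ is not in group 1. For each $\ell=(t\to h)\in F$, the ring contains:

- for each $g$, a link $\ell^g$ from the copy of $t$ in group $g$ to the copy of $h$ in group $g+1$;
- a link from $v$ to the copy of $t$ in group 1.

There are at most $(r+1)|F|$ such links, and all are interconnections.

**Lemma 3.3.** If the $k$ subsystems are partitioned into rings of mobilizing sets, the union of these rings is feasible. In particular,
$$\mathrm{OPT}_k\le(k+1)f_1\qquad(k\ge2).\tag{1}$$
Moreover, a mobilizing set $F$ on $N$ subsystems yields, for $k\ge2N+2$, a feasible set of size at most
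$$(k/N+1)|F|+(N+2)n.\tag{2}$$

*Proof.* Adding interconnections preserves feasibility, so we may assume that each mobilizing set $F$ is minimal under inclusion. Then every $\ell\in F$ is preceded by some $\ell'\in F$. Indeed,
$$\det(sI-A_N-E_F)=\det(sI-A_N)\,\det\big(I-\operatorname{diag}(z)G\big),$$
where $G_{\ell\ell'}$ is the entry $(\operatorname{tail}\ell,\operatorname{head}\ell')$ of $(sI-A_N)^{-1}$. If row $\ell$ of $G$ were zero, then $z_\ell$ would not occur, and $\ell$ could be removed.

In a ring, the links from $v$ start chains. Each $\ell^1$ is preceded by one of them, and each $\ell^{g+1}$ is preceded by some $(\ell')^g$. So every link ends a chain.

If a matching $K\subseteq F$ certifies $\lambda$, then the links $\ell^g$ with $\ell\in K$ form a matching whose heads and tails in each group are those of $K$. Its complementary minor is a power of the minor of $K$. The union of the rings is therefore mobilizing, and Lemma 3.2 applies.

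A single ring with $N=1$ gives (1). For (2), write $k=rN+\rho$ with $r\ge2$ and $2\le\rho\le N+1$. Use the ring of $F$ on $rN$ subsystems, and the ring of the $n$ loops on the remaining $\rho$. ∎

**Theorem 3.4.** Fix $A$, and let $B_k$ be nonzero input matrices with $o(k)$ columns. Then $\mathrm{OPT}_k(A,B_k)/k\to\gamma(A)$.

*Proof.* The lower limit is at least $\gamma$ by Lemma 3.1. By (2), the upper limit is at most $f_N/N$ for every $N$. ∎

We now construct small mobilizing sets. The first step identifies links that suffice for a single eigenvalue.

**Lemma 3.5.** Let $H$ be controlling, let $T$ be observing, and let $\lambda$ have geometric multiplicity $g$. There are $H_\lambda\subseteq H$ and $T_\lambda\subseteq T$, both of size $g$, such that $A-\lambda I$ without the rows $H_\lambda$ and the columns $T_\lambda$ is nonsingular or empty.

*Proof.* The rows outside $H$ are independent. Extend them to a row basis, and let $H_\lambda$ index the omitted rows. Choose $T_\lambda$ in the same way for the columns. The intersection of a row basis and a column basis of a matrix is nonsingular. ∎

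So each eigenvalue asks for $T_\lambda$ to be matched to $H_\lambda$, and different eigenvalues may ask for unrelated subsets. To serve them all, we set aside some subsystems as *relays*. If a matching uses every row and every column of a relay, that subsystem disappears from the complementary minor, whatever its dynamics. Relays thus supply auxiliary vertices, on the condition that all of them are matched.

**Lemma 3.6.** For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Given $n$ and disjoint sets $X,Y$ of size $M$, one can sample in polynomial time a bipartite graph with sides $X\cup X'$ and $Y\cup Y'$ such that:

1. $|X'|=|Y'|\le2M$, and there are at most $(10+\varepsilon)M+Cn^2$ edges;
2. for any fixed $P\subseteq X$ and $Q\subseteq Y$ of equal size, the subgraph induced on $P\cup X'$ and $Q\cup Y'$ has a perfect matching with probability at least $1-1/(2n)$.

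*Proof.* Define $\theta'$ by $5/(1-\theta')=10+\varepsilon$. Fix $\theta\in(1/2,\theta')$ and $\delta>0$ with $(1-\delta)\theta>1/2$. Let $C_0$ be a large constant depending on $\varepsilon$.

The graph has levels $(X_i,Y_i)$ with $|X_i|=|Y_i|=M_i$, starting from $(X_0,Y_0)=(X,Y)$. While $M_i>C_0n$, create a new level of size $M_{i+1}=2\lceil\theta M_i/2\rceil$. Split each of its two sets into equal halves, and add the following edges independently:

- a uniformly random perfect matching $\pi_i$ between $X_i$ and $Y_i$;
- from each vertex of $X_i$, an edge to a random vertex in each half of $Y_{i+1}$;
- from each vertex of $Y_i$, an edge to a random vertex in each half of $X_{i+1}$.

On the last level put a complete bipartite graph. Let $X'$ and $Y'$ be the unions of the $X_i$ and of the $Y_i$ over $i\ge1$. For large $C_0$ we have $M_{i+1}\le\theta'M_i$. Hence there are at most $5M/(1-\theta')+C_0^2n^2$ edges, and $|X'|\le\theta'M/(1-\theta')\le2M$. This proves item 1.

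For item 2 we build the matching level by level. Let $P_i\subseteq X_i$ and $Q_i\subseteq Y_i$ be the vertices of level $i$ that remain to be covered, with $(P_0,Q_0)=(P,Q)$. Inductively they have a common size $g$, and they depend only on edges chosen at earlier stages. Condition on those edges.

Use all edges of $\pi_i$ between $P_i$ and $Q_i$. Their number is hypergeometric, with mean $g^2/M_i$ and variance at most $M_i$. The number $u$ of vertices left over on each side therefore has mean
$$g(1-g/M_i)\le M_i/4 .$$
By Chebyshev's inequality, $u\le(1-\delta)M_{i+1}/2$ except with probability $O(1/M_i)$. In that case Proposition 2.4 matches the leftover vertices of $P_i$ into $Y_{i+1}$, and those of $Q_i$ into $X_{i+1}$, again except with probability $O(1/M_i)$.

Let $P_{i+1}$ and $Q_{i+1}$ be the vertices of level $i+1$ that were *not* used. Both sets have size $M_{i+1}-u$, so the induction continues. On the last level the matching can always be completed. The failure probabilities are dominated by a geometric series with sum $O(1/(C_0n))$, which is at most $1/(2n)$ for large $C_0$. ∎

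The resulting design is Algorithm 1. In it, $C$ is the constant of Lemma 3.6 for $\varepsilon/3$.

---

**Algorithm 1.** Interconnections for $k$ exact copies

**Input:** $n$, $k$, $\varepsilon$, the driven state $v$, a controlling set $H$ and an observing set $T$.

**Output:** a set of interconnections.

1. Enlarge the smaller of $H,T$ so that both have size $w=\max(|H|,|T|)$.
2. Take $N=\lceil3(C+1)n^2/\varepsilon\rceil$ working subsystems. Let $X$ be the copies of $T$ in them, regarded as tails, and $Y$ the copies of $H$, regarded as heads.
3. Sample the graph of Lemma 3.6 with parameter $\varepsilon/3$.
4. Add fewer than $n$ disjoint edges on new vertices of $X'$ and $Y'$, so that $n$ divides $|X'|$.
5. Take $|X'|/n$ relay subsystems, and identify each of $X'$ and $Y'$ with the set of their states.
6. Let $F$ contain the link $t\to h$ for every edge joining $t\in X\cup X'$ to $h\in Y\cup Y'$.
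7. Return the rings built from $F$ in the proof of (2).

---

Steps 1–6 build a set $F$ on $O_\varepsilon(n^2)$ subsystems, and Step 7 repeats it over the whole system. No eigenvalue or eigenvector is computed.

**Theorem 3.7.** For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for every $A\in\mathbb R^{n\times n}$, every $k\ge C_\varepsilon n^3$ and every nonzero $B$ with $m$ columns,
$$\mu k-mn\ \le\ \mathrm{OPT}_k(A,B)\ \le\ (10+\varepsilon)\mu k .$$
In this range, Algorithm 1 returns at most $(10+\varepsilon)wk$ interconnections, and they are feasible with probability at least $1/2$. In particular,
$$\mu\le\gamma(A)\le10\mu .$$

*Proof.* The lower bounds follow from Lemma 3.1.

For each eigenvalue $\lambda$, let $P$ and $Q$ consist of all copies of $T_\lambda$ and $H_\lambda$ in the working subsystems. There are at most $n$ eigenvalues. So with probability at least $1/2$, Lemma 3.6 supplies a perfect matching for each of them. Together with the edges of Step 4, this matching deletes the rows $H_\lambda$ and columns $T_\lambda$ of each working subsystem, and all rows and columns of each relay. By Lemma 3.5 it certifies $\lambda$. Thus $F$ is mobilizing, and the output is feasible by Lemma 3.3.

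By the choice of $N$,
$$|F|\le(10+\varepsilon/3)Nw+Cn^2+n\le(10+2\varepsilon/3)Nw .$$
Since $w\le n$, the set $F$ occupies between $N$ and $3N+1$ subsystems. By (2), the output has at most $(10+2\varepsilon/3)wk+O_\varepsilon(n^3)$ links. This is at most $(10+\varepsilon)wk$ when $C_\varepsilon$ is large.

Minimum sets $H,T$ give $w=\mu$. The bound on $\gamma$ follows from Theorem 3.4 on letting $\varepsilon\to0$. ∎

**Theorem 3.8.** There are constants $C,c>0$ such that the following holds for rational $A$ with $n\ge2$ and $k\ge\max(Cn^3,2mn)$. A randomized algorithm, polynomial in $k$ and the size of the data, returns with probability at least $1/2$ a feasible set of size $O(\log n)\,\mathrm{OPT}_k$. Approximating $\mathrm{OPT}_k$ within $c\log n$ in this range is NP-hard, even for symmetric $A$ and $m=1$.

*Proof.* Proposition 2.5, applied to $A$ and $A^\top$, gives $H,T$ with $w=O(\log n)\mu$. Algorithm 1 with $\varepsilon=1/2$ returns at most $11wk$ links, while $\mathrm{OPT}_k\ge\mu k/2$.

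For symmetric $A$, Proposition 4.5 below gives $f_1=\mu=\tau_c$. Take $m=1$ and the least admissible $k$. By Lemma 3.1 and (1), $\tau_c/2\le\mathrm{OPT}_k/k\le2\tau_c$. Hardness now follows from Proposition 2.5. ∎

## IV. Special Cases and Illustrative Examples

### A. Structured Subsystems with Shared Parameters

Here a pattern $\bar A$ is given, as in [1], but all subsystems use one realization. For almost every realization, the controlling and observing sets are the structural ones. Minimum such sets can be found in polynomial time [7].

**Theorem 4.1.** For almost every realization $A$ of $\bar A$, every $k\ge2$ and every nonzero $B$ with $m$ columns,
$$\mu k-mn\le\mathrm{OPT}_k(A,B)\le(\mu+1)(k+1).$$
Hence $\mu\le\gamma\le\mu+1$. If $\mathcal D$ is strongly connected, or has a spanning family of disjoint cycles, then $\mu+1$ can be replaced by $\mu$, and $\gamma=\mu$. Feasible sets meeting these upper bounds can be found in deterministic polynomial time.

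*Proof.* By Lemmas 3.1 and 3.3, it suffices to find at most $\mu+1$ links, or $\mu$ links in the two stated cases, that satisfy Proposition 2.2.

Take minimum sets $H,T$, and let $d=n-\operatorname{rank}A$. Every state is reachable from $H$ and can reach $T$. So in any digraph obtained by adding links to $\mathcal D$, every source SCC meets $H$ and every sink SCC meets $T$.

We have $d=0$ exactly when $\mathcal D$ has a spanning family of disjoint cycles. In that case, add one link if $\mathcal D$ is strongly connected, and apply Proposition 2.3 otherwise. At most $\mu$ links are used.

If $d>0$, apply Lemma 3.5 with $\lambda=0$. A nonzero term of the resulting minor partitions the states into cycles and $d$ paths from $H_0$ to $T_0$, where a path may be a single state. Join the paths into one cycle $Z$ using $d\le\mu$ links. If the digraph is now strongly connected, we are done.

Otherwise, every source SCC other than that of $Z$ meets $H\setminus H_0$, and every sink SCC other than that of $Z$ meets $T\setminus T_0$. Proposition 2.3 adds at most $\mu-d+1$ further links.

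To compute the paths, it suffices to find a maximum matching of $\mathcal D$ that covers all heads outside $H$ and all tails outside $T$. This is a weighted bipartite matching problem. ∎

**Example 4.2 (the cost of sharing parameters).** Let $n\ge2$. Give every state a loop, and let state 1 have an arc to each other state. Let one input drive state 1 of the first subsystem. In the model of [1] only accessibility has to be arranged, and the optimum is $k-1$. Here $\tau_c=1$ and $\tau_o=n-1$, so generic exact copies need $(n-1)k+O(n)$ interconnections.

**Example 4.3 (the additional link can be necessary).** Take seven states, with loops at $3,4,5$ and the arcs
$$1\to2,\quad1\to3,\quad3\to4,\quad5\to6,\quad6\to7,\quad7\to6,\quad6\to4 .$$
The source SCCs are $\{1\},\{5\}$ and the sink SCCs are $\{2\},\{4\}$. The path $1\to2$, the three loops and the cycle on $\{6,7\}$ cover all states. So for generic $A$ the set $\{1,5\}$ is controlling, $\{2,4\}$ is observing, and $\mu=2$. We show that $\gamma=3$.

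Let $F$ be mobilizing on $N$ subsystems. Since $0$ is not fixed, the arcs and links contain a spanning family $\mathcal C$ of disjoint cycles. Since $A_{33}$ is not fixed, they also contain a family $\mathcal C'$ of disjoint cycles that covers all copies of state 3 without using their original loops.

Every copy of 1 and of 5 is a head. For each of them call one entering link *basic*, choosing the link on $\mathcal C$ if there is one. Call the other links *extra*. We must find $N$ extra links.

Let $W$ consist of all copies of 1 and 2, together with the states $5,6,7$ of those subsystems in which $\mathcal C$ enters 5 by a link. No original arc enters $W$. A basic link lies on $\mathcal C$ exactly when its head is in $W$.

Suppose that $\mathcal C'$ enters $n_1$ copies of 3 from outside $W$. It does so by $n_1$ extra links with both ends outside $W$. It also leaves $W$ at least $N-n_1$ times, so at least $N-n_1$ links enter $W$. Let $n_2$ of the links entering $W$ lie off $\mathcal C$. These are extra too.

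It follows that $\mathcal C$ enters $W$, and hence leaves $W$, at least $N-n_1-n_2$ times. Each exit yields an extra link on $\mathcal C$:

- if the exit is a link, that link is extra;
- if it is an arc $1\to3$, then $\mathcal C$ enters state 2 of that subsystem by a link;
- if it is an arc $6\to4$, then $\mathcal C$ enters state 7 of that subsystem by a link.

These links are distinct. Each lies on $\mathcal C$ and has an end in $W$, so none was counted in $n_1$ or $n_2$. Hence $|F|\ge3N$, and Theorem 4.1 gives $\gamma=3$.

Although the cost per subsystem is easy to estimate, the exact optimum is hard to compute.

**Theorem 4.4.** Given patterns $\bar A,\bar b$ and an integer $r$, it is NP-hard to decide whether some realizations $A,b$ satisfy $\mathrm{OPT}_2(A,b)\le r$. This holds even if every state has a loop and $\mathcal D$ has no other cycle.

*Proof.* Take a 3-SAT formula with $p$ variables, and put $r=2p$. For each variable $i$, create sources $a_i,a_i'$ and sinks $y_i,y_i'$. Add two middle states, one with parent $a_i$ and one with parent $a_i'$, each with children $y_i$ and $y_i'$.

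For each clause add a middle state whose parents are the $a_i$ of its variables. Its children are $y_i$ for each positive literal and $y_i'$ for each negative literal. Give every state a loop. The input enters all sources of subsystem 1.

Each source of subsystem 2 must be a head. So a feasible set of size at most $2p$ consists of exactly one link from subsystem 1 into each of these sources, and the composite matrix is
$$\begin{bmatrix}A&0\\E_{21}&A\end{bmatrix}.$$
Controllability is an open condition, so we may take all parameters generic. For a state $x$, the eigenvalue $\lambda=A_{xx}$ of $A$ is simple. Its right eigenvector $\xi$ has as support the descendants of $x$, and its left eigenvector $\eta$ has as support the ancestors of $x$, both including $x$.

If $\eta^\top E_{21}\xi=0$, then $E_{21}\xi$ is in the range of $A-\lambda I$. So $\lambda$ has geometric multiplicity two in the composite matrix, and one input cannot control it. Otherwise the only left eigenvector, up to scaling, is $(\eta,0)$, and it is not orthogonal to $b$. The links are therefore feasible exactly when

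$(*)$ for every state $x$, some link goes from a descendant of $x$ to an ancestor of $x$.

Suppose that $(*)$ holds. Applied to the sinks, it shows that the links pair the $2p$ sinks with the $2p$ sources. Applied to the middle states of variable $i$, it shows that $a_i$ is fed by $y_i$ or by $y_i'$. Set the variable true in the first case and false in the second. By $(*)$ at the clause states, every clause is satisfied.

Conversely, given a satisfying assignment, use $y_i\to a_i$ and $y_i'\to a_i'$ for true variables, and $y_i'\to a_i$ and $y_i\to a_i'$ for false ones. These links satisfy $(*)$. ∎

### B. Symmetric Subsystems

This case includes undirected networks with Laplacian dynamics. No genericity is required.

**Proposition 4.5.** If $A=A^\top$, then $\gamma=f_1=\tau_c=\tau_o$.

*Proof.* A minimum controlling set $H$ is also a minimum observing set. By symmetry we may take $T_\lambda=H_\lambda$ in Lemma 3.5. The loops at $H_\lambda$ then certify $\lambda$, so the loops at $H$ are mobilizing. Lemma 3.1 gives the reverse inequality. ∎

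### C. Nonderogatory Subsystems

A matrix is *nonderogatory* if all its geometric multiplicities equal one. Even in this class, $\gamma$ can be nearly $2\mu$.

**Theorem 4.6.** If $A$ is nonderogatory, then $\gamma\le\tau_c+\tau_o$. For all integers $p,q,L\ge1$ there is a matrix with distinct real eigenvalues, $\tau_c=p$, $\tau_o=q$, and
$$\gamma\ge\frac{L}{L+1}\,(p+q-1).$$

*Proof.* **Step (i): upper bound.** Take minimum sets $H,T$, together with $n$ working subsystems and one relay. Assign a different relay state to each working subsystem. In each working subsystem, link every state of $T$ to the assigned state, and link that state to every state of $H$. As $T_\lambda$ and $H_\lambda$ are singletons, two links per working subsystem form a matching that covers the relay and certifies $\lambda$. So $f_{n+1}\le n(\tau_c+\tau_o)$.

**Step (ii): the example.** For $i\le p$ and $j\le q$, choose pairwise disjoint sets $\Theta_{ij}$ of $pqL$ real numbers, and subsets $\Lambda_{ij}\subseteq\Theta_{ij}$ of size $L$. Let $\Lambda$ be the union of the $\Lambda_{ij}$. Define nonzero residues $\rho_\theta$ by
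$$g_{ij}(s)=\frac{\prod_{\lambda\in\Lambda\setminus\Lambda_{ij}}(s-\lambda)}{\prod_{\theta\in\Theta_{ij}}(s-\theta)}=\sum_{\theta\in\Theta_{ij}}\frac{\rho_\theta}{s-\theta}.$$
Let $A$ be the matrix of the system
$$\dot a_i=\alpha_ia_i,\qquad \dot x_\theta=\theta x_\theta+a_i\quad(\theta\in\Theta_{ij}),\qquad \dot y_j=\beta_jy_j+\sum_i\sum_{\theta\in\Theta_{ij}}\rho_\theta x_\theta ,$$
where the $\alpha_i$ and $\beta_j$ are chosen so that all diagonal entries are distinct.

Every controlling set contains all the $a_i$. Conversely, the left eigenvectors for $\alpha_i$ and for $\theta\in\Theta_{ij}$ are nonzero at $a_i$. So is the left eigenvector for $\beta_j$, because $g_{ij}(\beta_j)\ne0$. Thus $\tau_c=p$, and dually $\tau_o=q$.

**Step (iii): counting links.** Let $F$ be mobilizing on $N$ subsystems. Every $y$-state is a tail. *Mark* one link leaving each of them, which gives $qN$ marked links.

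If the head of a link is a $y$-state, or an $x$-state feeding that $y$-state, let its *successor* be the marked link of that $y$-state. Links into $a$-states have no successor. For an $a$-state $a$, let $F_a$ be the set of links that lead, by zero or more successor steps, to a link with head $a$. These sets are disjoint. Call $a$ *pure* if all links of $F_a$ are marked. Then
$$|F|\ge qN+pN-\#\{\text{pure states}\}.\tag{3}$$

For pure $a$, let $S_a$ be the set of tails of $F_a$. These are disjoint sets of $y$-states, so at most $N$ of them contain a copy of every $y_j$.

Consider any other pure state $a$. Say that it is a copy of $a_i$ and that $S_a$ contains no copy of $y_j$. We claim that, in the subsystem of $a$, every $x_\lambda$ with $\lambda\in\Lambda_{ij}$ is a head.

Suppose that one such $x_\lambda$ is not a head. Write $e_x$ for the unit row vector of a state $x$, and put
$$\eta_0=e_a+(\lambda-\alpha_i)e_{x_\lambda},\qquad \eta_y=e_y+\sum_{x_\theta\text{ feeds }y}\frac{\rho_\theta}{\lambda-\theta}\,e_{x_\theta}\quad(y\in S_a).$$
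These $|S_a|+1$ vectors have disjoint supports, so they are independent. We have $\eta_0(\lambda I-A_N)=0$. Also $\eta_y(\lambda I-A_N)$ is a multiple of $e_y$, because $g_{i'j'}(\lambda)=0$ whenever $j'\ne j$.

Every link whose head lies in the support of one of these vectors belongs to $F_a$, and so has its tail in $S_a$. Hence, for every $z$, right multiplication by $\lambda I-A_N-E_F(z)$ maps all $|S_a|+1$ vectors into the span of $\{e_y:y\in S_a\}$. Then $\lambda$ is a fixed mode, a contradiction. This proves the claim.

The $L$ heads given by the claim are different for different states $a$. So there are at most $N+|F|/L$ pure states. By (3), $(1+1/L)|F|\ge(p+q-1)N$. ∎

**Remark 4.7.** Taking $p=q$ and $L$ large shows that the best constant $\kappa$ with $\gamma(A)\le\kappa\mu$ for all $A$ satisfies $2\le\kappa\le10$.

## V. Conclusion

For many exact copies of a subsystem driven by few inputs, the number of interconnections per copy is determined within a factor of ten by the larger of the numbers of states needed to control and to observe one copy (Theorems 3.4 and 3.7). For generic realizations of a pattern it is determined within one link (Theorem 4.1), although the exact optimum is NP-hard to compute (Theorem 4.4). By transposition, the same results hold for making the composite system observable.

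Three questions remain open here. We have not determined $\kappa$. We have no exact formula for $\gamma$ within $[\mu,\mu+1]$ for arbitrary patterns. Finally, we do not know whether relays are necessary, that is, whether $f_1=O(\mu)$ already holds for every matrix.
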